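\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\def\CC{\mathbb{C}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\BE{\boldsymbol{E}}
\def\BF{\boldsymbol{F}}
\def\BI{\boldsymbol{I}}
\def\BK{\boldsymbol{K}}
\def\BL{\boldsymbol{L}}
\def\BQ{\boldsymbol{Q}}
\def\BS{\boldsymbol{S}}
\def\BU{\boldsymbol{U}}
\def\BV{\boldsymbol{V}}
\def\BW{\boldsymbol{W}}
\def\BGamma{\boldsymbol{\Gamma}}
\def\BPi{\boldsymbol{\Pi}}
\def\Bb{\boldsymbol{b}}
\def\Bd{\boldsymbol{d}}
\def\Be{\boldsymbol{e}}
\def\Bf{\boldsymbol{f}}
\def\Bg{\boldsymbol{g}}
\def\Bm{\boldsymbol{m}}
\def\Bo{\boldsymbol{o}}
\def\Br{\boldsymbol{r}}
\def\Bu{\boldsymbol{u}}
\def\Bv{\boldsymbol{v}}
\def\Bw{\boldsymbol{w}}
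\def\Bx{\boldsymbol{x}}
\def\By{\boldsymbol{y}}
\def\Bz{\boldsymbol{z}}
\def\Bmu{\boldsymbol{\mu}}
\def\Bkappa{\boldsymbol{\kappa}}
\def\tG{\tilde{G}}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\code}{\operatorname{code}}
\newcommand{\nxt}{\operatorname{next}}

\title{Graph Scattering Equivalence Is Undecidable\\ for Band-Limited Wavelets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which graphs and signals are told apart by the graph scattering transform. For every band-limited wavelet, including those of Shannon and Meyer, we show that no algorithm decides whether two unweighted graphs, with their degrees as input, have exactly the same transform. The number of layers needed to separate two graphs has no computable bound in terms of their size, and comparing a prescribed number of layers is coNP-hard. Undecidability persists for integer signals on one fixed graph, and for binary signals on graphs of bounded degree. These results concern exact equality. The normalized distance between two transforms can be estimated efficiently up to an additive error.
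\end{abstract}

\section{Introduction}\label{sec:intro}

A graph neural network turns a graph and a signal into a list of features. A basic question about any such network is which inputs receive the same features, since no classifier can separate them afterwards.

We study this question for the graph scattering transform of Zou and Lerman \cite{ZouL20}. Following Mallat \cite{Mal12}, this transform alternates wavelet filters, here those of \cite{HamVG11}, with the pointwise modulus. It has infinitely many layers and no trained parameters. Zou and Lerman proved that it preserves energy and that the energy of its layers decays geometrically. Under additional conditions they also proved approximate permutation invariance and stability. They left open what kind of information the deeper layers carry. Many later works extend the invariance and stability theory to other filters and domains \cite{GamRB19,GaoWH19,KokK22,Che22}. That theory bounds the distance between features from above, and so does not say when the distance is nonzero.

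For trained message passing networks the question has a complete answer. Two graphs can be separated by some choice of weights if and only if they are separated by color refinement, also known as the Weisfeiler--Leman test \cite{XuHLJ19,Mor19}. This test runs in polynomial time and stabilizes after a number of rounds that is linear in the number of vertices. It also bounds the power of networks with spectral filters \cite{Vas22}. For scattering we know only of partial results, of which the closest are the following two. Wenkel et al.~\cite{Wen22} give conditions under which diffusion scattering features separate two vertices, and Xu et al.~\cite{Xu24} exhibit different signals with the same diffusion scattering coefficients. Scattering is much more rigid than a trained network, and its energy decays quickly. One may therefore expect a simple test for equality of two transforms, and a depth beyond which nothing new is separated.

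In this work we show that neither exists when the wavelet is band-limited, that is, when its Fourier transform is supported in a compact set of nonzero frequencies. This class contains the Shannon wavelet, which is the one used in the experiments of \cite{ZouL20}. For each such wavelet we prove the following.
\begin{itemize}
\item It is undecidable whether two connected unweighted graphs, with their degrees as input, have the same scattering transform. No computable function of the number of vertices bounds the first layer at which they differ.
\item Deciding whether they agree up to a given layer is coNP-hard.
\item On one fixed regular graph, it is undecidable whether two integer signals have the same transform. On this graph every layer separates two signals that all earlier layers fail to separate.
\item On the same graph, with a suitable coarsest scale, the asymptotic energy decay rate of a signal cannot be computed, even approximately.
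\end{itemize}

Piecewise linear maps and recurrent networks have long been known to simulate Turing machines \cite{KoiCG94,SieS95}, and our encoding of a counter machine follows that tradition. Universality and undecidability results are also known for message passing networks \cite{Lou20,SalL23}. In those works the program is written into the weights or update functions of the network. Scattering has no weights, which causes two difficulties. First, the program has to be stored in the graph, and it has to be executed by filters that are functions of one symmetric matrix and hence commute. Second, the transform follows all sequences of filters, and most of them do not correspond to a computation. The two inputs must agree exactly along all of these sequences as well. We address both difficulties with a graph whose Laplacian has four distinct nonzero eigenvalues. Two of the eigenprojections advance the computation, and the other two leave the inputs indistinguishable at all later layers.

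Section \ref{sec:setting} recalls the transform and fixes the model of computation. Section \ref{sec:computation} shows how scattering simulates a counter machine. Section \ref{sec:undecidable} derives the undecidability and hardness results. Section \ref{sec:energy} treats energy decay and approximate comparison.

\section{Band-limited scattering and counter machines}\label{sec:setting}

We review the construction of \cite{ZouL20} in Sections \ref{sec:wavelets} and \ref{sec:scattering}, and counter machines in Section \ref{sec:machines}.

\subsection{Band-limited wavelets on graphs}\label{sec:wavelets}

The transform is applied to finite, connected, undirected graphs without self-loops. Such a graph $G$ on $N\geq 2$ vertices has a weight matrix $\BW$, a degree vector $\Bd_G$ and a Laplacian $\BL=\operatorname{diag}(\Bd_G)-\BW$. It is unweighted if all entries of $\BW$ are $0$ or $1$.

Throughout the paper we fix $J\in\ZZ$ and functions $\hat\phi,\hat\psi:[0,\infty)\to\CC$ with
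\begin{equation}\label{eq:LP}
|\hat\phi(2^J\lambda)|^2+\sum_{j>-J}|\hat\psi(2^{-j}\lambda)|^2=1 \quad\text{for every }\lambda\geq 0 ~.
\end{equation}
Rescaling $\lambda$ shows that \eqref{eq:LP} then holds for every other integer $J$ too. We always assume that the wavelet is \emph{band-limited}: there are rational numbers $0<\alpha<\beta$ such that
\begin{equation}\label{eq:band}
\hat\psi(\lambda)=0 \ \text{ for }\lambda\notin[\alpha,\beta] \quad\text{and}\quad \hat\phi(\lambda)=0\ \text{ for }\lambda>\beta ~.
\end{equation}
In particular $|\hat\phi(0)|=1$. We also fix an integer $R>\beta/\alpha$. No smoothness or computability of $\hat\phi$ and $\hat\psi$ is assumed. The Meyer wavelets satisfy these assumptions, and so does the Shannon wavelet, which we normalize as $\hat\phi=1_{[0,1)}$ and $\hat\psi=1_{[1/2,1)}$. The graph wavelet filters are $\BQ_j=\hat\psi(2^{-j}\BL)$ for $j>-J$.

\subsection{Scattering and separation depth}\label{sec:scattering}

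A path is a finite sequence $p=(j_1,\dots,j_m)$ of integers greater than $-J$. Its length is $\abs{p}=m$, and $\cP_J$ is the set of all paths, including the empty one. With the modulus taken entrywise, let
\begin{equation}
\BU[j]\Bf=\abs{\BQ_j\Bf} ~,\qquad \BU[p]=\BU[j_m]\cdots\BU[j_1] ~,\qquad \BS[p]\Bf=\hat\phi(2^J\BL)\,\BU[p]\Bf ~,
\end{equation}
where $\BU[\emptyset]$ is the identity. The scattering transform is $\BS[\cP_J]\Bf=(\BS[p]\Bf)_{p\in\cP_J}$, equipped with the $l_2$-norm. Its $m$-th layer consists of the paths of length $m$. We write $\BU[G][p]$ and $\BS[G][p]$ when the graph needs to be specified.

Identity \eqref{eq:LP} gives $\norm{\Bu}^2=\norm{\BS[\emptyset]\Bu}^2+\sum_{j>-J}\norm{\BU[j]\Bu}^2$ for every signal $\Bu$. We will also use \cite[Theorem 3.1 and Proposition 3.3]{ZouL20} in the following form: for $m\geq 1$,
\begin{equation}\label{eq:decay}
\sum_{\abs{p}\geq m}\norm{\BS[p]\Bf}^2=\sum_{\abs{p}=m}\norm{\BU[p]\Bf}^2\leq\left(1-\frac2N\right)^{m-1}\norm{\Bf}^2 ~.
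\end{equation}

\begin{definition}
Let $G$ and $\tG$ be graphs on the same vertex set, carrying signals $\Bf$ and $\Bg$. Their \emph{separation depth} is the least length of a path $p$ with $\BS[G][p]\Bf\neq\BS[\tG][p]\Bg$. If there is no such path, the separation depth is infinite and the two inputs are \emph{scattering equivalent}. When no signals are mentioned, we take $\Bf=\Bd_G$ and $\Bg=\Bd_{\tG}$.
\end{definition}

\subsection{Counter machines}\label{sec:machines}

A counter machine $\cM$ has finitely many running states $1,2,\dots$, a halting state $*$, finitely many counters holding non-negative integers, and a coin. Before each step the coin is set freely to $0$ or $1$. Each running state $i$ tests one prescribed variable, which is either a counter or the coin. The outcome $\epsilon$ is $0$ if this variable vanishes and $+$ otherwise. The machine then moves to the state $\nxt(i,\epsilon)$ and adds $\delta_l(i,\epsilon)\in\{-1,0,1\}$ to the $l$-th counter. The value $-1$ is allowed only for the tested counter and only when $\epsilon=+$. A machine is deterministic if it never tests the coin.

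On input $k\geq0$, the machine starts in state $1$ with $k$ in the first counter and $0$ in the others. We denote by $T(k)\in\{1,2,\dots,\infty\}$ the least number of steps after which some run reaches $*$. We only consider machines whose counters are all zero whenever they reach $*$. Appending loops that empty the counters achieves this without changing whether $T(k)$ is finite.

We use one classical fact \cite{Min67}: there is a deterministic machine $\cM_*$ for which the set $\{k\geq 1:T(k)<\infty\}$ is complete among the recursively enumerable sets, and hence undecidable. Since $k$ can be loaded by $k$ additional states, it is equally hard to decide whether a given deterministic machine has $T(0)<\infty$.

\section{Computation by scattering}\label{sec:computation}

The main result of this section converts a machine into a graph and two signals, whose separation depth is twice the running time of the machine, up to an additive constant.

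\begin{theorem}\label{thm:simulation}
Assume \eqref{eq:LP} and \eqref{eq:band}. From a counter machine $\cM$ one can compute in polynomial time a weighted graph $H$ and four $\{0,1\}$-valued signals $\Bb_0,\Bb_1,\Bm_1,\Bm_2$ with disjoint supports, with the following properties.

Any two vertices of $H$ are joined by an edge whose weight is a positive even integer. The distinct nonzero Laplacian eigenvalues of $H$ are $a_i=aR^{i-1}$, $1\leq i\leq4$, where $a>2^{-J}\beta$ is an integer bounded by a polynomial in the size of $\cM$. For integers $k\geq0$ and $\tau\geq1$, let $T=T(k)$ and
\begin{equation}\label{eq:signals}
\Bf=\Bb_0+k\Bb_1+\tau\Bm_1 ~,\qquad \Bg=\Bb_0+k\Bb_1+\tau\Bm_2 ~.
\end{equation}
\begin{enumerate}
\item[(i)] For every path with $\abs{p}<2T$, the vector $\BU[p]\Bg$ is a permutation of $\BU[p]\Bf$.
\item[(ii)] If $T<\infty$, there are a path of length $2T+2$ and a number $\eta>0$ with $\norm{\BU[p]\Bf}_1=\eta(\tau-1)$ and $\norm{\BU[p]\Bg}_1=\eta(\tau+1)$.
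\end{enumerate}
\end{theorem}

Since $a>2^{-J}\beta$, the low-pass filter of $H$ is $\hat\phi(0)$ times the projection onto the constant signals. Thus $\BS[p]\Bf$ is a constant vector that records exactly the mean of the non-negative vector $\BU[p]\Bf$. Consequently,
\begin{equation}\label{eq:depth}
2T\ \leq\ \text{separation depth of $\Bf$ and $\Bg$}\ \leq\ 2T+2 ~,
\end{equation}
also when $T=\infty$.

The proof rests on a way of running the iteration $\Bx\mapsto\abs{\BK\Bx}$ inside a scattering transform. Let $\BK$ be an $n\times n$ integer matrix, whose indices we call \emph{cells}. We say that $\BK$ is a \emph{program} if
\begin{itemize}
\item the cells are divided into two sides, and $\BK(c,c')=0$ whenever $c$ and $c'$ lie on the same side;
\item $\BK^*\BK$ is diagonal, and for some $q\geq1$ each diagonal entry is $q$ (a \emph{working} cell) or $0$ (an \emph{idle} cell);
\item one working cell $Z$ is distinguished.
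\end{itemize}
We denote by $\BPi$ the diagonal projection that sets the coordinate $Z$ to zero. Each cell is represented by four vertices, so that real signals belong to $\RR^n\otimes\RR^4$. Within a cell we use the Haar vectors
\begin{equation}
\Bo=(1,1,1,1)^* ~,\qquad \Br=(1,1,-1,-1)^* ~,\qquad \Bw=(1,-1,0,0)^* ~.
\end{equation}
A signal is \emph{clean} if it equals $\Bmu\otimes\Bo+\Bx\otimes\Br$, where $\Bmu,\Bx\in\RR^n$ and $\Bx$ is supported on one side. We call $\Bx$ its \emph{content}. The filters will read along $\Br$ and write along $\Bw$. The identities
\begin{equation}\label{eq:haar}
\abs{\Br}=\Bo ~,\qquad \abs{\Bw}=\tfrac12(\Bo+\Br)
\end{equation}
then say that the modulus erases what has been read and makes readable what has been written.

\begin{proposition}\label{prop:program}
Let $\BK$ be a program. Set $\rho=4nqR^3$ and $\gamma=4\rho^2/(4\rho^2+2q)$, and let $\BGamma$ be the diagonal matrix with entries $\gamma$ on working cells and $1$ on idle cells. Let $a$ be a positive multiple of $8n(4\rho^2+2q)$ and let $a_i=aR^{i-1}$. There is an explicit complete graph on $4n$ vertices, with positive even integer weights, whose Laplacian has the spectral decomposition $\sum_{i=1}^4a_i\BE_i$. The matrices $a\BE_i$ have integer entries, and for $\Bu=\Bmu\otimes\Bo+\Bx\otimes\Br$,
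\begin{equation}\label{eq:action}
\begin{aligned}
\BE_1\Bu&=(\Bmu-\bar{\Bmu})\otimes\Bo ~,\\
\BE_2\Bu&=\BGamma\BPi\Bx\otimes\Br+\tfrac{\gamma}{\rho}\,\BK\BPi\Bx\otimes\Bw ~,\\
\BE_3\Bu&=\BGamma(\BI-\BPi)\Bx\otimes\Br+\tfrac{\gamma}{\rho}\,\BK(\BI-\BPi)\Bx\otimes\Bw ~,\\
\BE_4\Bu&=(\BI-\BGamma)\Bx\otimes\Br-\tfrac{\gamma}{\rho}\,\BK\Bx\otimes\Bw ~,
\end{aligned}
\end{equation}
where $\bar{\Bmu}$ is the constant vector with the same mean as $\Bmu$. If $\Bu$ is clean, then so are $\abs{\BE_1\Bu},\dots,\abs{\BE_4\Bu}$. With $\theta=\gamma/(2\rho)$, their contents are
\begin{equation}\label{eq:contents}
0 ~,\qquad \theta\abs{\BK\BPi\Bx} ~,\qquad \theta\abs{\BK(\BI-\BPi)\Bx} ~,\qquad \theta\abs{\BK\Bx} ~.
\end{equation}
\end{proposition}

The weights are removed by the standard device of equitable partitions \cite{GodR01}. Let $H$ be as in Theorem \ref{thm:simulation}. Its weights and degrees are at most $a_4$, the norm of its Laplacian. For $M>a_4$, replace each vertex $v$ by the class $\{v\}\times\ZZ/M\ZZ$. For each pair $v<v'$, join $(v,t)$ to $(v',t+1),\dots,(v',t+\BW(v,v'))$. Finally, place an arbitrary unweighted graph, not necessarily connected, inside each class. We call the result a \emph{lift} of $H$. For a signal $\Bu$ on $H$, let $\Bu^\uparrow$ be the signal that equals $\Bu(v)$ on the class of $v$.

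\begin{proposition}\label{prop:lift}
Every lift $G$ of $H$ is a connected unweighted graph, and its Laplacian satisfies $\BL_G\Bu^\uparrow=(\BL_H\Bu)^\uparrow$. For every path $p$,
\begin{equation}
\BU[G][p]\Bu^\uparrow=(\BU[H][p]\Bu)^\uparrow \quad\text{and}\quad \BS[G][p]\Bu^\uparrow=(\BS[H][p]\Bu)^\uparrow ~.
\end{equation}
\end{proposition}

\subsection{Proof of Proposition \ref{prop:program}}

For each cell $c$, with coordinate vector $\Be_c$, let
\begin{equation}
\Bv_c=\rho\,\Be_c\otimes\Br+\BK\Be_c\otimes\Bw ~.
\end{equation}
These vectors are orthogonal to $\RR^n\otimes\Bo$. They are mutually orthogonal because $\BK^*\BK$ is diagonal. The squared norm of $\Bv_c$ is $4\rho^2+2q$ for a working cell and $4\rho^2$ for an idle one.

Let $\BE_0$ be the orthogonal projection onto the constants, and $\BE_1$ the one onto the vectors of mean zero in $\RR^n\otimes\Bo$. Let $\BE_2$ project onto the span of $\{\Bv_c:c\neq Z\}$, let $\BE_3$ project onto the span of $\Bv_Z$, and let $\BE_4=\BI-\BE_0-\BE_1-\BE_2-\BE_3$. Define $\BL=\sum_{i=1}^4a_i\BE_i$. This matrix is symmetric and annihilates the constants. All entries of the projections have denominators dividing $4n(4\rho^2+2q)$, so the entries of $a\BE_i$ and of $\BL$ are even integers.

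To see that $\BL$ is the Laplacian of a complete graph, we show that its off-diagonal entries are negative. Put $b_Z=a_3$ and $b_c=a_2$ for $c\neq Z$. Let $\BL^0$ be defined like $\BL$, with $\Be_c\otimes\Br$ in place of $\Bv_c$. The matrix $\BL^0-a(\BI-\BE_0)$ is block diagonal, and its block at the cell $c$ is
\begin{equation}
(b_c-a)\left(\BI-\tfrac14\Bo\Bo^*\right)+(a_4-b_c)\left(\BI-\tfrac14\Bo\Bo^*-\tfrac14\Br\Br^*\right) ~.
\end{equation}
Both terms have non-positive off-diagonal entries. Hence every off-diagonal entry of $\BL^0$ is at most $-a/(4n)$. Next,
\begin{equation}
\BL-\BL^0=\sum_c(b_c-a_4)\left(\frac{\Bv_c\Bv_c^*}{\norm{\Bv_c}^2}-\frac{(\Be_c\otimes\Br)(\Be_c\otimes\Br)^*}{4}\right) ~.
\end{equation}
The term of $c$ acts on the span of $\Be_c\otimes\Br$ and $\BK\Be_c\otimes\Bw$, and these spans are mutually orthogonal. The norm of the bracket is the sine of the angle between $\Bv_c$ and $\Be_c\otimes\Br$, which is at most $\sqrt{2q}/(2\rho)<q/\rho$. Therefore
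\begin{equation}
\norm{\BL-\BL^0}<\frac{a_4\,q}{\rho}=\frac{a}{4n} ~,
\end{equation}
and the off-diagonal entries of $\BL$ are negative.

For $\Bu=\Bmu\otimes\Bo+\Bx\otimes\Br$ we have $\Bv_c^*\Bu=4\rho\,\Bx(c)$. This gives the formulas for $\BE_2\Bu$ and $\BE_3\Bu$, since $\BK\Be_c=0$ for idle cells. The formula for $\BE_1\Bu$ is immediate, and $\BE_4\Bu=\Bx\otimes\Br-\BE_2\Bu-\BE_3\Bu$.

Suppose finally that $\Bx$ is supported on one side. Each of the last three vectors in \eqref{eq:action} has the form $\By\otimes\Br+\Bz\otimes\Bw$, with $\By$ and $\Bz$ supported on opposite sides. By \eqref{eq:haar}, its modulus is
\begin{equation}
\left(\abs{\By}+\tfrac12\abs{\Bz}\right)\otimes\Bo+\tfrac12\abs{\Bz}\otimes\Br ~.
\end{equation}
Together with $\abs{\BE_1\Bu}=\abs{\Bmu-\bar{\Bmu}}\otimes\Bo$, this proves \eqref{eq:contents}.

\subsection{Proof of Proposition \ref{prop:lift}}

All weights of $H$ are at least $2$. Hence $(v,t)$ and $(v,t+1)$ have a common neighbor, and any two classes are joined by an edge, so $G$ is connected. Each vertex in the class of $v$ has exactly $\BW(v,v')$ neighbors in the class of $v'$, and edges inside a class contribute nothing to $\BL_G\Bu^\uparrow$. Thus $\BL_G\Bu^\uparrow=(\BL_H\Bu)^\uparrow$. Expanding $\Bu$ in eigenvectors gives $h(\BL_G)\Bu^\uparrow=(h(\BL_H)\Bu)^\uparrow$ for every function $h$. The claim follows because $|\Bu^\uparrow|=\abs{\Bu}^\uparrow$.

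\subsection{Proof of Theorem \ref{thm:simulation}}\label{sec:proofsim}

\paragraph{The matrix of the machine.}
On the first side we take a cell $X_i$ for each running state, a cell $C_l$ for each counter, a coin cell $Z$, and four cells $A_1,A_2,B_1,B_2$. On the second side we take cells $X_i'$, $D_i'$, $C_l'$, $Z'$, $A_1'$ and $A_2'$. Let $Y_i$ be the cell, $C_l$ or $Z$, of the variable tested in state $i$, and let $Y_i'$ be the corresponding primed cell.

We define an integer matrix $\BK_0$ by writing each of its rows as a linear form in the cells. The rows of the second side are
\begin{equation}\label{eq:rows1}
X_i'\leftarrow X_i ~,\quad C_l'\leftarrow C_l ~,\quad Z'\leftarrow Z ~,\quad D_i'\leftarrow X_i-Y_i ~,\quad A_s'\leftarrow A_s-B_s \quad(s=1,2) ~.
\end{equation}
With the linear forms $P_{i,+}=X_i'+Y_i'-D_i'$ and $P_{i,0}=X_i'-Y_i'+D_i'$, the rows of the first side are
\begin{equation}\label{eq:rows2}
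\begin{gathered}
X_m\leftarrow\sum_{\nxt(i,\epsilon)=m}P_{i,\epsilon} ~,\qquad
C_l\leftarrow 2C_l'+\sum_{i,\epsilon}\delta_l(i,\epsilon)P_{i,\epsilon} ~,\qquad
Z\leftarrow\sum_{\nxt(i,\epsilon)\neq *}P_{i,\epsilon} ~,\\
A_s\leftarrow 2A_s' ~,\qquad
B_1\leftarrow\sum_{\nxt(i,\epsilon)=*}P_{i,\epsilon} ~,\qquad
B_2\leftarrow 0 ~.
\end{gathered}
\end{equation}

A configuration $\xi$ with running state $i$ and counter values $k_l$ is encoded by $\code(\xi)=\Be_{X_i}+\sum_lk_l\Be_{C_l}+\Be_Z$. The halting configuration is encoded by $\Be_{B_1}$. Let $\xi$ be a running configuration, and let $\xi^0$ and $\xi^1$ be its successors when the coin shows $0$ and $1$. We claim that for $\Bx=\code(\xi)+\tau\Be_{A_s}$,
\begin{equation}\label{eq:step}
\big|\BK_0\abs{\BK_0\BPi\Bx}\big|=2\left(\code(\xi^0)+\tau\Be_{A_s}\right) ~,\qquad
\big|\BK_0\abs{\BK_0\Bx}\big|=2\left(\code(\xi^1)+\tau\Be_{A_s}\right) ~.
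\end{equation}
Indeed, after the first modulus the cell $D_i'$ holds $\abs{X_i-Y_i}$. Hence $P_{i,+}=2\min(X_i,Y_i)$ and $P_{i,0}=2X_i-P_{i,+}$. Since $X_i\in\{0,1\}$ and $Y_i$ is a non-negative integer, $P_{i,\epsilon}$ equals $2$ when $i$ is the current state and $\epsilon$ is the outcome of its test, and equals $0$ otherwise. The rows \eqref{eq:rows2} then produce the right-hand sides of \eqref{eq:step}. These are non-negative, so the second modulus does not change them.

\paragraph{Completion to a program.}
Let $\BF=\BK_0^*\BK_0$ and $q=\max_c\sum_{c'}\abs{\BF(c,c')}$. We append the following rows to $\BK_0$:
\begin{itemize}
\item for each pair $c<c'$, $\abs{\BF(c,c')}$ copies of the row $\Be_c^*-\operatorname{sign}(\BF(c,c'))\,\Be_{c'}^*$;
\item for each $c$, $q-\sum_{c'}\abs{\BF(c,c')}$ copies of the row $\Be_c^*$.
\end{itemize}
The first family cancels the off-diagonal entries of $\BF$, and the second brings each diagonal entry to $q$. So the columns are now orthogonal, with squared norm $q$. Each row of $\BK_0$ is supported on one side, and therefore so is each new row. We index each new row by a new cell, placed on the side opposite to the support of that row, and give this cell a zero column. The resulting square matrix $\BK$ is a program. Its working cells are the original cells, and on them it acts as $\BK_0$, regardless of the values in the idle cells.

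Let $H$ be the graph of Proposition \ref{prop:program}, with $a$ the least admissible value greater than $2^{-J}\beta$. The entries of $\BK_0$ are bounded linearly in the size of $\cM$. Hence $q$, $n$, $\rho$ and $a$ are polynomially bounded and $H$ is computable in polynomial time. We set
\begin{equation}
\Bb_0=(\Be_{X_1}+\Be_Z)\otimes\abs{\Bw} ~,\qquad \Bb_1=\Be_{C_1}\otimes\abs{\Bw} ~,\qquad \Bm_s=\Be_{A_s}\otimes\abs{\Bw} ~.
\end{equation}
By \eqref{eq:haar}, $\Bf$ and $\Bg$ are clean. Their contents are $\frac12(\code(\xi_0)+\tau\Be_{A_s})$ with $s=1$ and $s=2$, where $\xi_0$ is the initial configuration.

\paragraph{From paths to words.}
We say that a scale $j>-J$ has type $i$ if $\hat\psi(2^{-j}a_i)\neq0$. As $R>\beta/\alpha$, a scale has at most one type. As $\hat\phi(2^Ja_i)=0$, identity \eqref{eq:LP} shows that every type occurs. Put $\BV_i\Bu=\abs{\BE_i\Bu}$. Then
\begin{equation}\label{eq:type}
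\BU[j]=|\hat\psi(2^{-j}a_i)|\,\BV_i \ \text{ if $j$ has type $i$} ~,\qquad \BU[j]=0\ \text{ if $j$ has no type} ~.
\end{equation}
The maps $\BV_i$ are positively homogeneous. It is therefore enough to prove (i) and (ii) for the compositions $\BV_\omega=\BV_{i_m}\cdots\BV_{i_1}$, indexed by words $\omega=(i_1,\dots,i_m)$ in the letters $1,2,3,4$.

A word in the letters $2$ and $4$ determines a run $\xi_0,\xi_1,\dots$ of the machine: the coin at step $t$ is $0$ if $i_{2t-1}=2$, and $1$ if $i_{2t-1}=4$. Note that $\BPi$ acts as the identity on the second side. So by \eqref{eq:contents} and \eqref{eq:step}, for such a word of length $2t\leq 2T$, the contents of $\BV_\omega\Bf$ and $\BV_\omega\Bg$ on the working cells are
\begin{equation}\label{eq:run}
2^{t-1}\theta^{2t}\left(\code(\xi_t)+\tau\Be_{A_s}\right) ~,\quad\text{with $s=1$ and $s=2$ respectively} ~.
\end{equation}

\paragraph{A symmetry that only halting can break.}
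Divide the working cells into three groups: $\{A_1,B_1,A_1'\}$, $\{A_2,B_2,A_2'\}$, and the rest. Every row of $\BK_0$ is supported in a single group. Thus $\BF$ is block diagonal with respect to the groups, and its first two blocks coincide. It follows that each appended row is also supported in a single group, and that the appended rows of the first two groups correspond one to one.

Let $\sigma$ be the permutation of cells that exchanges the first two groups, together with their idle cells, and fixes all other cells. It acts on signals by moving whole cells, and $\Bg=\sigma\Bf$. Let $\Bkappa^*$ be the row $B_1$ of $\BK$. It is supported on primed cells of the third group. If this row is replaced by zero, the matrix commutes with $\sigma$, by \eqref{eq:rows1} and \eqref{eq:rows2}. Hence
\begin{equation}
\BK\sigma\Bx-\sigma\BK\Bx=(\Bkappa^*\Bx)(\Be_{B_1}-\Be_{B_2})\quad\text{for all }\Bx\in\RR^n ~.
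\end{equation}
Moreover, $\sigma$ commutes with $\BGamma$ and $\BPi$, and $\Bkappa^*\BPi=\Bkappa^*$. For a clean signal $\Bu$ with content $\Bx$, \eqref{eq:action} therefore gives
\begin{equation}\label{eq:commute}
\BV_i\sigma\Bu=\sigma\BV_i\Bu\quad\text{for }i=1,2,4 ~,\quad\text{provided that }\Bkappa^*\Bx=0 ~.
\end{equation}
The vector $\BE_3\Bu$ depends only on $\Bx(Z)$, and $\sigma$ fixes $Z$. So, without any condition,
\begin{equation}\label{eq:merge}
\BV_3\sigma\Bu=\BV_3\Bu ~.
\end{equation}

\paragraph{Proof of (i).}
Let $\omega$ be a word without the letter $3$, of length at most $2T-2$, and let $\Bx$ be the content of $\BV_\omega\Bf$. We check that $\Bkappa^*\Bx=0$. If $\omega$ contains the letter $1$, then $\Bx=0$ by \eqref{eq:contents}. If $\omega$ has even length, then $\Bx$ is supported on the first side, where $\Bkappa$ vanishes. In the remaining case $\omega$ is a word in $2$ and $4$ of length $2t-1$, with $t<T$. By \eqref{eq:contents} and \eqref{eq:run}, $\abs{\Bkappa^*\Bx}$ is then a multiple of the coordinate $B_1$ of $\code(\xi_t)$. This coordinate is zero, since no run halts before time $T$.

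By \eqref{eq:commute} and induction, $\BV_\omega\Bg=\sigma\BV_\omega\Bf$ for all words without the letter $3$ of length less than $2T$. If a word of length less than $2T$ contains the letter $3$, then by \eqref{eq:merge} the two signals become equal at its first occurrence, and they remain equal. This proves (i).

\paragraph{Proof of (ii).}
Take a word of length $2T$ in the letters $2$ and $4$ whose run halts. By \eqref{eq:run}, the two contents on the working cells are $\Be_{B_1}+\tau\Be_{A_1}$ and $\Be_{B_1}+\tau\Be_{A_2}$, up to a common positive factor. After one more letter $4$ they become, up to such a factor,
\begin{equation}\label{eq:afterhalt}
(\tau-1)\Be_{A_1'}\qquad\text{and}\qquad \Be_{A_1'}+\tau\Be_{A_2'} ~.
\end{equation}
We apply the letter $4$ once more. For a clean signal, \eqref{eq:action} gives
\begin{equation}
\norm{\BV_4\Bu}_1=4\norm{(\BI-\BGamma)\Bx}_1+\tfrac{2\gamma}{\rho}\norm{\BK\Bx}_1 ~,
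\end{equation}
which does not depend on the values of $\Bx$ in idle cells. The columns $A_1'$ and $A_2'$ of $\BK$ have disjoint supports and the same $l_1$-norm. For the contents \eqref{eq:afterhalt}, the right-hand side is thus a fixed positive multiple of $\Bx(A_1')+\Bx(A_2')$, that is, of $\tau-1$ and $\tau+1$. This proves (ii).

\section{Undecidability of scattering equivalence}\label{sec:undecidable}

We first compare graphs that carry no signal other than their degrees.

\begin{theorem}\label{thm:graphs}
Assume \eqref{eq:LP} and \eqref{eq:band}, and consider pairs of connected unweighted graphs $G,\tG$ on a common set of $N$ vertices.
\begin{enumerate}
\item[(a)] No algorithm decides whether $G$ and $\tG$ are scattering equivalent.
\item[(b)] No computable function of $N$ bounds the separation depth of all inequivalent pairs.
\item[(c)] No computable function of $N$ with positive rational values is a lower bound for the distance $\|\BS[G][\cP_J]\Bd_G-\BS[\tG][\cP_J]\Bd_{\tG}\|$ of all inequivalent pairs.
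\item[(d)] Given also an integer $m$ in unary, it is coNP-hard to decide whether the two transforms agree on all paths of length at most $m$.
\end{enumerate}
\end{theorem}

In particular, scattering equivalence does not coincide with any level of the Weisfeiler--Leman hierarchy, or with any other decidable relation. For the Shannon wavelet, the theorem determines the exact difficulty of the problem. Each coefficient is then an algebraic number that can be computed exactly, so the inequivalent pairs can be enumerated. The reduction below shows that they form a complete recursively enumerable set.

We remark that undecidability does not depend on how the propagated signals are pooled. For the pairs constructed in the proof, either $\BU[G][p]\Bd_G$ and $\BU[\tG][p]\Bd_{\tG}$ are permutations of each other for every $p$, or exactly one of them vanishes for some $p$. Part (a) thus remains true if the vertices may be relabeled. It also remains true if the low-pass filter is replaced by maxima, by sorted entries, or by unnormalized moments as in \cite{GaoWH19}.

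The next theorem shows that the difficulty is not caused by large graphs or large degrees.

\begin{theorem}\label{thm:signals}
Assume \eqref{eq:LP} and \eqref{eq:band}. There are a connected, unweighted, regular graph $G_*$ and an integer $\Delta$, depending only on $\alpha$, $\beta$ and $J$, with the following properties.
\begin{enumerate}
\item[(a)] No algorithm decides whether two non-negative integer signals on $G_*$ are scattering equivalent.
\item[(b)] For every $m\geq0$, two non-negative integer signals on $G_*$ have separation depth exactly $m$.
\item[(c)] No algorithm decides, given a connected unweighted graph of maximal degree at most $\Delta$ and two $\{0,1\}$-valued signals on it, whether the signals are scattering equivalent.
\end{enumerate}
\end{theorem}

The modulus is essential for part (b). If it is replaced by the squared modulus, each coefficient is a polynomial in the entries of a real signal. By Hilbert's basis theorem, finitely many layers then separate everything that the full transform separates on a given graph.

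\subsection{Proof of Theorem \ref{thm:graphs}}

Given a machine $\cM$, let $H$, $\Bf$ and $\Bg$ be as in Theorem \ref{thm:simulation}, with $k=0$ and $\tau=1$. Then $\Bf$ and $\Bg$ take values in $\{0,1\}$. Let $M=2a_4+2$. Since $M$ is even, there is a circulant graph on $M$ vertices of each degree between $0$ and $M-1$. Let $G$ be the lift of $H$ that has, inside the class of $v$, a regular graph of degree
\begin{equation}\label{eq:inner}
a_4-\Bd_H(v)+\Bf(v) ~.
\end{equation}
Define $\tG$ in the same way from $\Bg$. Both graphs are computable in polynomial time, and
\begin{equation}
\Bd_G=(a_4\boldsymbol{1}+\Bf)^\uparrow ~,\qquad \Bd_{\tG}=(a_4\boldsymbol{1}+\Bg)^\uparrow ~.
\end{equation}
The wavelet filters annihilate the constant $a_4\boldsymbol{1}$, which adds the same vector to both coefficients of the empty path. By Proposition \ref{prop:lift} and \eqref{eq:depth}, the separation depth of $G$ and $\tG$ lies between $2T$ and $2T+2$, where $T=T(0)$.

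The two graphs are therefore equivalent if and only if $T=\infty$, which proves (a). A bound as in (b) would give a computable bound on $T$ whenever $T$ is finite. Running the machine for that many steps would decide halting, so (b) follows. For (c), suppose that $T<\infty$. The transforms differ, but they agree on the paths of length less than $2T$. Since a degree vector has squared norm at most $N^3$, \eqref{eq:decay} gives
\begin{equation}
0<\norm{\BS[G][\cP_J]\Bd_G-\BS[\tG][\cP_J]\Bd_{\tG}}^2\leq4N^3\left(1-\frac2N\right)^{2T-1} ~.
\end{equation}
A computable lower bound would again give a computable bound on $T$.

For (d), take a formula in conjunctive normal form with $n_1$ variables and $n_2$ occurrences of literals. We build a machine with one counter per variable. It first uses $n_1$ coin tests to set each counter to $0$ or $1$. It then checks the clauses in turn, with one test per literal. If a clause fails, it enters an infinite loop. Otherwise it empties the counters, in at most $2n_1$ steps, and halts. This machine has polynomial size. We have $T\leq3n_1+n_2$ if the formula is satisfiable, and $T=\infty$ if it is not. Hence the formula is unsatisfiable if and only if the transforms of $G$ and $\tG$ agree up to length $m=2(3n_1+n_2)+2$.

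\subsection{Proof of Theorem \ref{thm:signals}}

We take for $R$ the least integer greater than $\beta/\alpha$, and apply Theorem \ref{thm:simulation} to the machine $\cM_*$. The resulting graph $H$ does not depend on $k$ or $\tau$. Let $G_*$ be its lift defined by \eqref{eq:inner} with $0$ in place of $\Bf(v)$. This graph is regular of degree $a_4$.

For (a), take $\tau=1$ in \eqref{eq:signals}. By Proposition \ref{prop:lift} and \eqref{eq:depth}, $\Bf^\uparrow$ and $\Bg^\uparrow$ are equivalent if and only if $T(k)=\infty$.

For (b), it is enough to work on $H$. The finite values of $T(k)$ are unbounded, since otherwise halting would be decidable. So there are pairs of non-negative integer signals of arbitrarily large finite separation depth. Suppose that such a pair $\Bu,\Bv$ has depth $m\geq1$. Let $j$ be the first scale of a separating path of length $m$. It has some type $i$, since otherwise $\BU[j]=0$. The pair $\BU[j]\Bu,\BU[j]\Bv$ is separated by the rest of the path and by no shorter path, so it has depth $m-1$. By \eqref{eq:type}, the same holds for the integer signals $\abs{a\BE_i\Bu}$ and $\abs{a\BE_i\Bv}$. Repeating this step yields every smaller depth.

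For (c), we encode $k$ by a density. We use the following consequence of Friedman's theorem \cite{Fri08,Bor20}: for each $d\geq3$ and all sufficiently large even $M$, there is a $d$-regular unweighted graph on $M$ vertices whose second smallest Laplacian eigenvalue is at least $d-2\sqrt{d-1}-1$. Fix $d$ so that this number is at least $Ra_4$, and let $\Delta=a_4+d$.

Given $k\geq1$, we find by exhaustive search a multiple $M>a_4$ of $2k$ and a $d$-regular graph on $M$ vertices whose second smallest Laplacian eigenvalue is at least $Ra_4$. Let $G$ be the lift of $H$ with this graph inside every class. Its degrees are at most $\Delta$. The signals with mean zero on every class form the orthogonal complement of the lifted signals, so they form an invariant subspace of $\BL_G$. Keeping only the edges inside classes gives $\Bv^*\BL_G\Bv\geq Ra_4\norm{\Bv}^2$ on this subspace. All eigenvalues of $\BL_G$ on it are therefore at least $Ra_4$.

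Now take $\tau=k$ in \eqref{eq:signals}. The signal $\Bb_0/k+\Bb_1$ has values in $\{0,1/k,1\}$. Choose a $\{0,1\}$-valued signal on $G$ with these class means, and add $\Bm_1^\uparrow$ or $\Bm_2^\uparrow$ to it. Since the supports are disjoint, we obtain two $\{0,1\}$-valued signals. They have the form
\begin{equation}
\Bf^\uparrow/k+\Bv\qquad\text{and}\qquad\Bg^\uparrow/k+\Bv ~,
\end{equation}
with the same vector $\Bv$, which has mean zero on every class.

The low-pass filter annihilates $\Bv$. If the scale $j$ has a type, then $\BQ_j\Bv=0$, because $R>\beta/\alpha$. The empty path, and the paths that start with such a scale, therefore give the same coefficients as for $\Bf^\uparrow/k$ and $\Bg^\uparrow/k$. If $j$ has no type, then $\BQ_j$ maps both signals to $\BQ_j\Bv$, and no path that starts with $j$ separates them. By \eqref{eq:depth}, the two binary signals are equivalent if and only if $T(k)=\infty$.

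\section{Energy decay and approximate comparison}\label{sec:energy}

The bound \eqref{eq:decay} holds for all signals, and the experiments in \cite{ZouL20} show much faster decay for particular ones. It is natural to ask for the true asymptotic rate
\begin{equation}
r(\Bf)=\limsup_{m\to\infty}\bigg(\sum_{\abs{p}=m}\norm{\BU[p]\Bf}^2\bigg)^{1/m} ~.
\end{equation}
This rate cannot be computed in general.

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:LP} and \eqref{eq:band}. There are $J'\in\ZZ$ and $r_0>0$ such that the following holds for the transform on $G_*$ with $J'$ in place of $J$. No algorithm decides whether an integer signal $\Bf$ has only finitely many nonzero layers, and no algorithm computes $r(\Bf)$ for all integer signals with error less than $r_0/2$.
\end{theorem}

On the other hand, energy decay does make approximate comparison easy. The following application of importance sampling marks the limit of our negative results. It does not use \eqref{eq:band}.

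\begin{proposition}\label{prop:estimate}
Let $G$ and $\tG$ be graphs on the same $N$ vertices, with signals $\Bf$ and $\Bg$ that are not both zero, and let $0<\varepsilon<1$. A randomized procedure estimates
\begin{equation}\label{eq:ratio}
\frac{\|\BS[G][\cP_J]\Bf-\BS[\tG][\cP_J]\Bg\|^2}{\norm{\Bf}^2+\norm{\Bg}^2}
\end{equation}
within $\varepsilon$, with probability at least $2/3$. It applies the two filter banks $O(N/\varepsilon^2)$ times in expectation.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:rate}}

Choose $J'$ with $\alpha\leq2^{J'}a_1<2\alpha$. For $j>-J'$ we have $2^{-j}a_1<\alpha$, so no scale has type $1$. Since $2^{J'}a_2\geq R\alpha>\beta$, the types $2$, $3$ and $4$ still occur. We work on the graph $H$ of the machine $\cM_*$, with the signal $\Bf$ of \eqref{eq:signals} and $\tau=1$. Proposition \ref{prop:lift} transfers the conclusions to $G_*$.

Suppose that $T=T(k)<\infty$, and consider a word in the letters $2,3,4$. If its first $2T+1$ letters differ from $3$, then after them the content vanishes on the working cells, as in \eqref{eq:afterhalt}. Here we use that $\cM_*$ is deterministic and that the halting code has no coin component. Otherwise a letter $3$ occurs among them. As no state tests the coin, the content after this letter vanishes on all working cells except possibly $Z'$. The column $Z'$ of $\BK_0$ is zero, so one letter later the content vanishes on all working cells.

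In both cases this stage is reached within $2T+2$ letters. By \eqref{eq:contents}, the next letter makes the content zero, and by \eqref{eq:action}, the following one makes the signal zero. Thus $\BU[p]\Bf=0$ for $\abs{p}\geq2T+4$, and $r(\Bf)=0$.

Suppose that $T=\infty$. Fix a scale $j$ of type $4$ and put $r_0=\theta^2|\hat\psi(2^{-j}a_4)|^2$. Along the path $p=(j,\dots,j)$ of length $m$, the content is $r_0^{m/2}/2$ times an integer vector, which is nonzero by \eqref{eq:run}. As $\norm{\Br}=2$, we obtain $\norm{\BU[p]\Bf}^2\geq r_0^m$. Hence $r(\Bf)\geq r_0$, and by the equality in \eqref{eq:decay}, infinitely many layers are nonzero. Either algorithm would therefore decide whether $T(k)$ is finite.

\subsection{Proof of Proposition \ref{prop:estimate}}

Select $(G,\Bf)$ or $(\tG,\Bg)$ with probabilities proportional to $\norm{\Bf}^2$ and $\norm{\Bg}^2$, and let $\Bu$ be the selected signal. Starting from the empty path, we grow a random path on the selected graph. At the path $p$ we stop with probability $\norm{\BS[p]\Bu}^2/\norm{\BU[p]\Bu}^2$, and we append the scale $j$ with probability $\norm{\BU[j]\BU[p]\Bu}^2/\norm{\BU[p]\Bu}^2$. These probabilities sum to one by \eqref{eq:LP}.

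The path $p$ is reached with probability $\norm{\BU[p]\Bu}^2/\norm{\Bu}^2$. By \eqref{eq:decay}, the expected length is at most $\sum_{m\geq1}(1-2/N)^{m-1}=N/2$. Altogether, the procedure stops at $p$ with probability
\begin{equation}
\frac{\norm{\BS[G][p]\Bf}^2+\|\BS[\tG][p]\Bg\|^2}{\norm{\Bf}^2+\norm{\Bg}^2} ~.
\end{equation}
We evaluate both transforms along this path and return
\begin{equation}
\frac{\|\BS[G][p]\Bf-\BS[\tG][p]\Bg\|^2}{\norm{\BS[G][p]\Bf}^2+\|\BS[\tG][p]\Bg\|^2} ~.
\end{equation}
The mean of this random variable is \eqref{eq:ratio}. It takes values in $[0,2]$, so its variance is at most $1$. By Chebyshev's inequality, the average of $\lceil3/\varepsilon^2\rceil$ independent copies has the required accuracy.

\section{Conclusion}

With a band-limited wavelet, the deep layers of the graph scattering transform can carry out an arbitrary computation, even on a single unweighted graph. As a result, its exact separating power has no effective description and is not attained at any computable depth. For the family of all message passing networks, the same question is settled in polynomial time. Fixing the filters thus makes the exact analysis of expressive power harder, although it simplifies the analysis of stability.

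These results have limitations. The graphs are specially constructed, and the differences that appear at great depth are exponentially small, so nothing here conflicts with the practical success of shallow scattering networks. The proof also needs filters that vanish exactly on some eigenvalues. It does not cover the diffusion wavelets of \cite{GamRB19,GaoWH19}, or Mallat's transform on Euclidean space, and we do not know whether equivalence is decidable in those settings.

\end{document}
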